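# ONLINE QUANTIFICATION OF INPUT UNCERTAINTY: ACCURACY AT ALL TIMES FOR A CONSTANT MULTIPLE OF THE ASYMPTOTIC CLAIRVOYANT COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With streaming input data, a credible interval is issued after every observation, and later simulation runs cannot repair it. We give an online importance sampling method whose estimates of the posterior distribution function of the performance measure are, with probability at least $1-\delta$, within $\varepsilon$ at all times simultaneously. It applies to any sequence of posteriors with densities relative to an atomless prior, for $\delta\le0.01$. We compare its expected number of simulator evaluations with that of the best adaptive method that knows the data stream in advance. On every stream and at every horizon, the ratio is at most an absolute constant as $\varepsilon\to0$. For fixed $\varepsilon$ the same holds up to an additive term of order $n\log(n/\delta)$, if the posteriors are sufficiently close to histograms on $n$ common cells. The comparison is worst-case over black-box simulators and counts only evaluations.

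## 1 INTRODUCTION

A simulation model driven by an estimated input distribution inherits the error of that estimate. The Bayesian approach describes this input uncertainty by the posterior distribution of the performance measure (Chick 2001; Xie et al. 2014). When data arrive sequentially, the posterior moves with each observation, and simulating afresh at every stage is too expensive.

Zhou and Liu (2018) proposed to reweight and resample old simulation outputs, and to restart when the sample deteriorates. The error bound for their algorithm, ISRR, grows between restarts. They doubted that a time-uniform bound is available for a static parameter, and they left better restarting criteria to future work. Behind these points lies a basic question: *how much simulation does it take to keep every reported interval accurate, and can that amount be attained without knowing the future data?*

Existing work addresses parts of this question. Feng and Staum (2017) reuse outputs across repeated experiments. Liu and Zhou (2019) add a second layer of importance sampling and obtain convergence rates for exponential families. Neither optimizes where and when to simulate. Feng and Song (2020), Demange-Chryst et al. (2022), and Beh and Morio (2026) do optimize sampling designs for several targets, but the targets are known in advance. Online and offline solutions have been compared for variance reduction (Borsos et al. 2018), covering problems (Azar et al. 2014), and matrix factorization (Nikolov et al. 2026). We know of no such comparison for the largest error that a Monte Carlo method ever reports.

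This criterion is harder than controlling the variance at each stage. A union bound over stages is wasteful, because consecutive estimates share most of their noise. The true cost is governed by the supremum of a process whose geometry depends on both the design and the entire stream. Nor is it enough to keep the current design adequate for all past posteriors, since the past estimates were computed from smaller samples.

Our method attributes each increase in the running maximum error to the parameter values that cause it. It then samples in proportion to the largest cumulative attribution that each value has reached. Attributions can be negative, but two martingale inequalities control their running maxima. We prove that all reports are accurate simultaneously (Theorem 1). We also prove that, on each stream, the cost is within an absolute constant of the best clairvoyant cost, either as $\varepsilon\to0$ or up to an explicit additive term (Theorem 3). Both results use the atomless prior and the black-box model described in Section 2. No smoothness, dimension bound, stationarity, or correct model specification is needed. The design step solves a finite-dimensional fixed-point problem, for which we do not give an efficient algorithm.

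Several ingredients are borrowed. Our design equation is a cumulative, online counterpart of the first-order optimality condition of Beh and Morio (2026). The weights on new maxima resemble those in pathwise proofs of Doob's inequality (Acciaio et al. 2013). Lemma 4 combines Talagrand's majorizing measure theorem with the classical truncation of chaining increments (Ossiander 1987; see also Bartl and Mendelson 2025). The main new step is Lemma 3.

## 2 ONLINE QUANTIFICATION FOR GENERAL INPUT MODELS

The input parameter $\theta$ lies in a standard Borel space $\Theta$ with an atomless prior $\Pi$. The posterior at stage $t=0,1,\ldots$ has density $\pi_t$ with respect to $\Pi$. Any sequence of probability densities is allowed. We fix this sequence, so probabilities refer to the simulation only. Integrals are with respect to $\Pi$, and $\langle f,g\rangle=\int fg$. We write $\|f\|_1$ and $\|f\|_\infty$ for norms of functions on $\Theta$, and $\|X\|_p$ for moments of random variables. Throughout, $0<\varepsilon<1$, $0<\delta\le0.01$, and $L=\log(1/\delta)$. The letters $C$ and $c$ denote positive absolute constants that may change between appearances.

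Let $H(\theta)$ be the performance measure. The target at stage $t$ is
$$G_t(y)=\int\pi_t\,1\{H\le y\}.$$
One *evaluation* returns $H(\theta)$ at a chosen point. Corollary 2 treats evaluations based on finitely many replications. A method is *$(\varepsilon,\delta)$-accurate up to $T$* if, for every bounded measurable $H$,
$$P\Big(\max_{t\le T}\sup_y|\hat G_t(y)-G_t(y)|>\varepsilon\Big)\le\delta .$$
Its *cost* is the supremum over $H$ of its expected number of evaluations.

A *clairvoyant* method knows $\pi_0,\ldots,\pi_T$ from the start. It may randomize, choose points in response to earlier outputs, use any estimator, and delay all reports until it has finished simulating. Let $\mathrm{OPT}_T(\varepsilon,\delta)$ be the infimum of the cost over accurate clairvoyant methods.

A *design* is an integrable function $\mu\ge0$, and its size is $|\mu|=\int\mu$. A function paired with a design is required to vanish where the design does. A design $\mu$ and functions $b_0,\ldots,b_T$ define a centered Gaussian vector $X$ with $E[X_sX_t]=\int b_sb_t/\mu$. We call $(\mu,b)$ *$\gamma$-admissible* if $\|b_t-\pi_t\|_1\le\gamma$ for all $t\le T$ and
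$$E\max_{t\le T}|X_t|\le\gamma,\qquad \max_{t\le T}\mathrm{Var}(X_t)\le\gamma^2/L. \tag{1}$$
Let $W_T(\gamma)$ be the infimum of $|\mu|$ over such pairs. Taking $b_t=\pi_t$ and $\mu$ proportional to $\sum_t\pi_t$ shows that $W_T(\gamma)=O(\gamma^{-2})$ for fixed $T$ and $\delta$. This quantity will connect our upper and lower bounds.

### 2.1 Main Idea and Algorithm

Take a Poisson process of points $(\theta,u)$ on $\Theta\times(0,\infty)$ with intensity $\Pi\otimes du$. Using a design $\nu$ means evaluating $H$ at the points with $u\le\nu(\theta)$. This takes $|\nu|$ evaluations on average, and raising $\nu$ retains all earlier ones.

To predict the error without knowing $H$, give each point an independent uniform sign $s\in\{-1,1\}$, and define
$$Z(b,\nu)=\sum_{(\theta,u,s):\,u\le\nu(\theta)}s\,\frac{b(\theta)}{\nu(\theta)}. \tag{2}$$
The algorithm uses these variables only inside expectations. Its designs therefore depend on the data alone.

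At stage $t$ it chooses a design $\nu_t$ and an approximation $b_t$ of $\pi_t$. It keeps track of $Z_t^*$, the running maximum of $|Z(b_t,\nu_t)|$, and of a function $\Gamma_t$, which records how much of this maximum has been attributed to each parameter value. The run is divided into epochs with increasing budgets.

**Online Quantification of Input Uncertainty: Error Attribution Sampling with Restarting (EASR)**

- Set $\eta=\varepsilon/400$ and $\rho=16\eta$. Epoch $k=1,2,\ldots$ has parameters $p=L+k$, $m=16^k/\eta^2$, and $\beta=m/\rho^p$. It starts with a fresh Poisson process, the trivial partition, $\nu\equiv m$, $\Gamma\equiv0$, and $Z^*=0$.
- When $\pi_t$ arrives, carry out the following steps. The index $t-1$ refers to the current state of the epoch.

1. **Refinement**: refine the current finite partition until the cell average $\bar\pi_t$ of $\pi_t$ satisfies $\|\bar\pi_t-\pi_t\|_1\le\eta$. Null cells are ignored.
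2. **Attribution**: for cellwise constant $\nu\ge\nu_{t-1}$ and $b$, put
$$w=\mathrm{sgn}(Z(b,\nu))\big(|Z(b,\nu)|^{p-1}-(Z^*_{t-1})^{p-1}\big)_+,\qquad v=\frac{E[wZ(1_B,\nu)]}{\Pi(B)}\ \text{ on each cell }B.$$
Find a pair $(\nu_t,b_t)$ whose associated $(w_t,v_t)$ satisfy
$$\nu_t=\max\{\nu_{t-1},\ \beta(\Gamma_{t-1}+v_t\bar\pi_t)\},\qquad b_t\in\operatorname*{argmin}_{\|b-\bar\pi_t\|_1\le4\eta}\langle v_t,b\rangle. \tag{3}$$
The minimum is over cellwise constant $b$, with $v_t$ held fixed. Set $\Gamma_t=\Gamma_{t-1}+v_t\bar\pi_t$ and $Z_t^*=\max\{Z^*_{t-1},|Z(b_t,\nu_t)|\}$.
3. **Restarting**: if $\|Z_t^*\|_p^p>5\rho^p$ or $|\nu_t|>11m$, start the next epoch and return to Step 1 with the same $\pi_t$.
4. **Quantification**: evaluate $H$ at the points below $\nu_t$ that have not yet been evaluated, and report
$$\hat G_t(y)=\sum_{u\le\nu_t(\theta)}\frac{b_t(\theta)}{\nu_t(\theta)}\,1\{H(\theta)\le y\}.$$

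The variable $w_t$ is nonzero only when stage $t$ sets a new record error. A stage that repeats the noise of earlier stages is therefore charged almost nothing. The freedom in $b_t$ lets the method accept a small bias where reweighting would be too noisy.

### 2.2 Error Bounds and Optimality

We use Doob's inequality in the following form. For $p\ge2$, the $L^p$ norm of the maximal norm of a vector martingale is at most twice the $L^p$ norm of its terminal value. The first lemma applies it across the parameter space and across sample sizes.

**Lemma 1** Let $p\ge2$, let $b_1,\ldots,b_T$ be integrable, and let $\nu_1,\ldots,\nu_T$ and $\mu$ be designs.

(i) If the sets $D_1,\ldots,D_T$ are increasing or decreasing, then
$$\big\|\max_t|Z(b_t1_{D_t},\nu_t)|\big\|_p\le2\big\|\max_t|Z(b_t,\nu_t)|\big\|_p.$$

(ii) If $\nu_1\le\cdots\le\nu_T$ and $A_t=\{\nu_t>\mu\}$, then
$$\big\|\max_t|Z(b_t1_{A_t},\nu_t)|\big\|_p\le4\big\|\max_t|Z(b_t,\mu)|\big\|_p.$$

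*Proof.* (i) List the sets in increasing order and append $\Theta$. The vector $(Z(b_t1_D,\nu_t))_{t\le T}$ has independent centered increments as $D$ runs through this list. Apply Doob's inequality with the maximum norm on $\mathbb R^T$.

(ii) For $\nu\ge\mu$, let $\mathcal G_\nu$ be generated by the points above $\nu$, together with the locations and signs, but not the heights $u$, of the points below $\nu$. These $\sigma$-fields decrease as $\nu$ increases. Given $\mathcal G_\nu$, a point below $\nu$ lies below $\mu$ with probability $\mu(\theta)/\nu(\theta)$. Hence
$$E[Z(b,\mu)\mid\mathcal G_\nu]=Z(b,\nu). \tag{4}$$
Thus $(Z(b_t,\nu_j\vee\mu))_{t\le T}$ is a reverse martingale in $j$, closed by $(Z(b_t,\mu))_{t\le T}$. Now write
$$Z(b_t1_{A_t},\nu_t)=Z(b_t,\nu_t\vee\mu)-Z(b_t1_{A_t^c},\mu).$$
Apply Doob's inequality to the first term and part (i) to the second. □

The next lemma shows that Step 2 can be carried out.

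**Lemma 2** The system (3) has a solution. Every solution satisfies
$$\langle v_t,\bar\pi_t-b_t\rangle=4\eta\|v_t\|_\infty,\qquad E[w_tZ(b,\nu_t)]=\langle v_t,b\rangle\quad\text{for all integrable }b. \tag{5}$$

*Proof.* Let $\mathcal K$ be the compact convex set of cellwise constant $b$ with $\|b-\bar\pi_t\|_1\le4\eta$. Since $\nu\ge\nu_{t-1}\ge m$, the variable $Z(b,\nu)$ is continuous in $L^p$ as a function of the finitely many values of $(\nu,b)$. By (4), its norm is at most that of $Z(b,\nu_{t-1})$. Hölder's inequality then shows that $v$ is continuous and bounded on $\{\nu\ge\nu_{t-1}\}\times\mathcal K$.

For a large constant $M$, the map
$$(\nu,b)\mapsto\big(\max\{\nu_{t-1},\beta(\Gamma_{t-1}+v\bar\pi_t)\},\ \mathrm{Proj}_{\mathcal K}(b-v)\big)$$
sends $\{\nu_{t-1}\le\nu\le M\}\times\mathcal K$ into itself. Here the projection is in $L^2(\Pi)$. Brouwer's theorem gives a fixed point. At that point $\langle v,b'-b\rangle\ge0$ for all $b'\in\mathcal K$, so (3) holds.

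The first identity in (5) is the minimum of a linear function over an $L^1$ ball. The second holds by definition for cellwise constant $b$. In general, $w_t$ depends only on the cells, heights, and signs of the points. Conditioning on these replaces $b$ by its cell average, which leaves $\langle v_t,b\rangle$ unchanged. □

The following lemma is the core of the analysis. An epoch cannot end while some design, even one chosen in hindsight, would have served it within budget.

**Lemma 3** Number the stages processed in an epoch $1,\ldots,T$, including the one being tested in Step 3. Suppose that a design $\mu$ and functions $b_t'$ satisfy
$$|\mu|\le m,\qquad\max_t\|b_t'-\pi_t\|_1\le\eta,\qquad\big\|\max_t|Z(b_t',\mu)|\big\|_p\le\eta. \tag{6}$$
Then $\|Z_T^*\|_p^p\le5\rho^p$ and $|\nu_T|\le11m$.

*Proof.* Put $x=\|Z_T^*\|_p$ and $\Lambda=\eta\sum_t\|v_t\|_\infty$. Since $|w_t|=(Z_t^*)^{p-1}-(Z_{t-1}^*)^{p-1}$, we have $\sum_t|w_t|=(Z^*_T)^{p-1}$. By (5) and Hölder's inequality, any integrable $f_1,\ldots,f_T$ satisfy
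$$\sum_t\langle v_t,f_t\rangle\le x^{p-1}\big\|\max_t|Z(f_t,\nu_t)|\big\|_p. \tag{7}$$
If $w_t\ne0$, then $|Z(b_t,\nu_t)|=Z_t^*$. Therefore
$$\sum_tw_tZ(b_t,\nu_t)=\sum_tZ_t^*\big((Z_t^*)^{p-1}-(Z_{t-1}^*)^{p-1}\big)\ge\int_0^{Z_T^*}z\,d(z^{p-1})\ge\tfrac12(Z_T^*)^p.$$
Taking expectations and using both parts of (5), we get
$$\sum_t\langle v_t,\bar\pi_t\rangle\ge\tfrac12x^p+4\Lambda. \tag{8}$$

We bound the same sum from above by splitting it along the increasing sets $A_t=\{\nu_t>\mu\}$. Fix $\theta$, and let $j$ be the last stage with $\theta\notin A_j$, or $j=0$ if there is none. Then $\sum_tv_t\bar\pi_t1_{A_t^c}=\Gamma_j$ at $\theta$. We have $\Gamma_0=0$, and $\beta\Gamma_j\le\nu_j\le\mu$ at $\theta$ if $j\ge1$. Hence
$$\sum_t\langle v_t,\bar\pi_t1_{A_t^c}\rangle\le|\mu|/\beta\le\rho^p.$$
On $A_t$ we replace $\bar\pi_t$ by $b_t'$, using $\|\bar\pi_t-b_t'\|_1\le2\eta$. By (7) and Lemma 1(ii),
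$$\sum_t\langle v_t,\bar\pi_t1_{A_t}\rangle\le2\Lambda+4\eta x^{p-1}\le2\Lambda+\tfrac14(x^p+\rho^p),$$
where the last step uses $4\eta=\rho/4$. Combining these two bounds with (8) gives
$$x^p+8\Lambda\le5\rho^p. \tag{9}$$
This proves the first claim.

For the second, let $\tau(\theta)\in\{0,\ldots,T\}$ be the first maximizer of $t\mapsto\Gamma_t(\theta)$. By (3), $\nu_T\le m+\beta\Gamma_\tau$. The sets $D_t=\{\tau\ge t\}$ are nonrandom and decreasing. So (7), Lemma 1(i), and (9) give
$$\int\Gamma_\tau=\sum_t\langle v_t,\bar\pi_t1_{D_t}\rangle\le\sum_t\langle v_t,b_t1_{D_t}\rangle+4\Lambda\le2x^p+4\Lambda\le10\rho^p.$$
Thus $|\nu_T|\le m+10\beta\rho^p=11m$. □

We next construct the comparison design in (6) from an admissible pair. We use the majorizing measure theorem (Talagrand 2021, Theorem 2.10.1). For a finite centered Gaussian vector $X$ with distance $d(s,t)=\|X_s-X_t\|_2$, it provides index sets $I_\ell$ with $|I_0|=1$, $|I_\ell|\le2^{2^\ell}$, and
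$$\max_t\sum_{\ell\ge0}2^{\ell/2}d(t,I_\ell)\le C\,E\max_tX_t.$$

**Lemma 4** There is an absolute constant $C_0\ge2$ with the following property. Let $(\mu,b)$ be $\gamma$-admissible with $\gamma\le1$, let $k\ge1$ be an integer, and put $p=L+k$. Then there are a design $\mu'$ and functions $b_t'$ with
$$|\mu'|\le|\mu|+2\cdot8^k/\gamma^2,\qquad\max_t\|b_t'-\pi_t\|_1\le C_0\gamma,\qquad\big\|\max_t|Z(b_t',\mu')|\big\|_p\le C_0\gamma.$$

*Proof.* Let $t_\ell$ be a nearest point to $t$ in $I_\ell$. For large $\ell$ we may take $I_\ell$ to contain all indices, and $t_\ell=t$. Choose $\ell_0$ with $2^{\ell_0}\le p<2^{\ell_0+1}$, so that $|I_{\ell_0}|\le2^p$.

If $k\le L$, put $\mu'=\mu$. Otherwise put
$$\mu'=\mu+p\gamma^{-2}\sum_{r\in I_{\ell_0}}|b_r|,$$
where $|b_r|$ is the pointwise absolute value. In the latter case $p\le2k$, and $\|b_r\|_1\le2$, so the added size is at most $4k\,4^k/\gamma^2\le2\cdot8^k/\gamma^2$.

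Write $f_t=b_t/\mu'$ and $\sigma(f)^2=\int f^2\mu'$. In both cases $\sigma(f_r)^2\le2\gamma^2/p$ for $r\in I_{\ell_0}$, and $\sigma(f_s-f_t)\le d(s,t)$. Decompose
$$f_t=f_{t_{\ell_0}}+\sum_{\ell\ge\ell_0}(f_{t_{\ell+1}}-f_{t_\ell}).$$
Assign the order $q_\ell=2^{\ell+2}$ to the $\ell$th difference, and the order $q_{\ell_0}$ to the first term. Every order exceeds $p$, and $q_{\ell_0}\le4p$. Across all $t$, at most $2^q$ terms have order $q$. Let $S_t$ be the sum of $\sqrt q\,\sigma(f)$ over the terms $f$ in the decomposition of $f_t$, where $q$ is the order of $f$. Then $S_t\le C\gamma$.

Replace each nonzero term $f$ of order $q$ by $\tilde f=f1\{|f|\le\sigma(f)/\sqrt q\}$. Let $b_t'$ be $\mu'$ times the resulting sum. Since $\int|f-\tilde f|\mu'\le\sqrt q\,\sigma(f)$, we have $\|b_t'-b_t\|_1\le S_t$.

For $a=\sqrt q/\sigma(f)$ we have $|a\tilde f|\le1$. The exponential formula for Poisson processes gives
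$$\log E\,e^{\pm aZ(\tilde f\mu',\mu')}=\int(\cosh(a\tilde f)-1)\mu'\le a^2\sigma(f)^2=q.$$
Using $z^q\le(q/e)^qe^z$ for $z\ge0$, we see that $\xi_f=|Z(\tilde f\mu',\mu')|/(\sqrt q\,\sigma(f))$ satisfies $\|\xi_f\|_q\le2$. Let $R$ be the maximum of all the $\xi_f$. Then
$$ER^p\le8^p+\sum_fE[\xi_f^p1\{\xi_f>8\}]\le8^p+\sum_{\ell\ge\ell_0}2^{q_\ell}\,2^{q_\ell}\,8^{p-q_\ell}\le2\cdot8^p.$$
Finally, $|Z(b_t',\mu')|\le RS_t$ for every $t$. □

The following theorem bounds the error and the cost of EASR. Let $K_T$ be its expected number of evaluations through stage $T$, which does not depend on $H$. Put $c_0=1/(400C_0)$.

**Theorem 1** EASR issues a report at every stage. For every sequence of posterior densities and every measurable $H$,
$$P\Big(\sup_{t\ge0}\sup_y|\hat G_t(y)-G_t(y)|>\varepsilon\Big)\le\delta,\qquad K_T\le C\,W_T(c_0\varepsilon)\quad\text{for all }T.$$
More generally, suppose that each evaluation returns an independent draw $Y$ from a distribution depending on $\theta$. Then the same statements hold with $G_t(y)$ replaced by $\int\pi_t\,P(Y\le y\mid\theta)$.

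*Proof.* Put $\gamma=c_0\varepsilon=\eta/C_0$, and let $m_k$ be the value of $m$ in epoch $k$. Suppose that $2^k\ge4C_0^2$ and $W_T(\gamma)<m_k/2$. Then $2\cdot8^k/\gamma^2\le m_k/2$, so Lemma 4 supplies (6) for every subset of the stages up to $T$. By Lemma 3, epoch $k$ does not end by stage $T$. In particular, Step 3 is repeated only finitely often.

If $k$ is the epoch in force at stage $T$, applying this to $k-1$ gives $m_k\le\max\{C/\eta^2,\,32W_T(\gamma)\}$. By Cauchy–Schwarz, every admissible pair has $\gamma^2/L\ge\int b_0^2/\mu\ge(1-\gamma)^2/|\mu|$. Hence $W_T(\gamma)\ge c/\eta^2$. Each epoch $j$ uses at most $11m_j$ evaluations on average, so $K_T\le12m_k\le CW_T(\gamma)$.

For accuracy, attach the output $Y$ to each Poisson point as a mark. Fix an epoch and finitely many of its reporting stages, and let $t'$ be the last of them. The bias of $\hat G_t(y)$ is at most $\|b_t-\pi_t\|_1\le5\eta$.

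The difference between $\hat G$ and an independent copy has the law of the sum of two independent copies of the signed process
$$V(t,y)=\sum_{u\le\nu_t(\theta)}s\,\frac{b_t(\theta)}{\nu_t(\theta)}1\{Y\le y\}.$$
Jensen's inequality therefore gives $\|\sup_{t,y}|\hat G-E\hat G|\|_p\le2\|\sup_{t,y}|V|\|_p$.

Condition on everything but the signs, and order the points by $Y$. The partial sums defining $V$ form a martingale with values indexed by $t$. Doob's inequality and the test in Step 3 give
$$\big\|\sup_{t,y}|\hat G-E\hat G|\big\|_p\le4\|Z^*_{t'}\|_p\le4\sqrt5\,\rho\le144\eta.$$
By monotone convergence, this also holds over an infinite epoch. Since $5\eta+144e\eta<\varepsilon$, Markov's inequality bounds the failure probability in epoch $k$ by $e^{-p}=\delta e^{-k}$. These probabilities sum to less than $\delta$. □

The next corollary gives credible intervals when $H$ must be estimated. The number of inner replications does not depend on the horizon.

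**Corollary 2** Suppose that replications at $\theta$ are independent, with mean $H(\theta)$ and variance at most $\sigma^2$. Fix $\Delta>0$ and $2\varepsilon<\alpha<1$. Let each evaluation be a median of means of $N=\lceil C(1+\sigma^2/\Delta^2)\log(2/\varepsilon)\rceil$ replications. With probability at least $1-\delta$, for all $t$ and $y$,
$$G_t(y-\Delta)-2\varepsilon\le\hat G_t(y)\le G_t(y+\Delta)+2\varepsilon.$$
On this event, with $\hat q_{t,a}=\inf\{y:\hat G_t(y)\ge a\}$, every interval $[\hat q_{t,\alpha/2}-\Delta,\ \hat q_{t,1-\alpha/2}+\Delta]$ has posterior probability at least $1-\alpha-4\varepsilon$.

*Proof.* By Chebyshev's inequality, a mean of $\lceil4\sigma^2/\Delta^2\rceil$ replications misses $H(\theta)$ by more than $\Delta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $C\log(2/\varepsilon)$ such means does so with probability at most $\varepsilon$. Hence $\int\pi_tP(Y\le y\mid\theta)$ lies between $G_t(y-\Delta)-\varepsilon$ and $G_t(y+\Delta)+\varepsilon$, and Theorem 1 gives the display. Both quantiles are finite because $\varepsilon<\alpha/2$. Applying the display at the upper quantile and just below the lower one proves the last claim. □

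We now show that every accurate method, however it works, gives rise to a design satisfying (1).

**Lemma 5** Let a clairvoyant method be $(\varepsilon,\delta)$-accurate up to $T$. Take a partition of $\Theta$ into $n$ cells, and let $\bar\pi_t$ be the cell averages of $\pi_t$. Let $A$ be a union of cells in which the method makes at most $M$ evaluations on average, for every $H$. Then there is a cellwise constant design $\mu$ with
$$\int_A\mu\le2M+n\log(4n/\delta)$$
such that (1) holds for $b_t=\bar\pi_t$ and $\gamma=C_1\varepsilon$, where $C_1$ is an absolute constant.

*Proof.* We construct a random simulator. Put $\kappa=2\log(4n/\delta)$, and draw independent $x_B\sim N(0,1/\kappa)$ for the cells $B$. Since $\Pi$ is atomless, we can split each cell into finitely many subcells whose masses under $\pi_0,\ldots,\pi_T$ are as small as we wish. Given $x$, assign to each subcell of $B$ an independent $N(x_B,1)$ value, and let $H$ equal that value on the subcell.

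Write $\pi_t(B)=\int_B\pi_t$, and let $\Phi$ be the standard normal distribution function. Given $x$, the variable $G_t(0)$ has mean
$$g_t(x)=\sum_B\pi_t(B)\Phi(-x_B),$$
and its variance is at most the largest subcell mass. For fine enough subcells, Chebyshev's inequality and the accuracy of the method give
$$P\big(\max_t|\hat G_t(0)-g_t(x)|>2\varepsilon\big)\le2\delta.$$

Let $\mathcal F$ record the method's internal randomness and all its evaluations. Let $N_B$ be the number of distinct subcells that it visits in $B$. Its choices and its stopping decision depend only on what it has already seen, so the likelihood of $x$ is the product of the normal densities of the observed values. Thus, given $\mathcal F$, the $x_B$ are independent normal variables with variances $1/(\kappa+N_B)$.

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal F$. Then
$$P\big(\max_t|g_t(x)-g_t(x')|>4\varepsilon\big)\le4\delta.$$
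Also, all the $x_B$ and $x_B'$ lie in $[-1,1]$ except with probability $4ne^{-\kappa/2}=\delta$. On that event,
$$x_B-x_B'=a_B\big(\Phi(-x_B')-\Phi(-x_B)\big)\quad\text{with }0<a_B\le5.$$

Condition on $\mathcal F$ and on the unordered pairs $\{x_B,x_B'\}$. This fixes the $a_B$ and leaves the signs of the differences independent and uniform. The contraction principle (Ledoux and Talagrand 1991, Theorem 4.4) states that, for such signs $s_B$, vectors $z_B$, and numbers $|\alpha_B|\le1$,
$$P\Big(\Big\|\sum_B\alpha_Bs_Bz_B\Big\|>r\Big)\le2P\Big(\Big\|\sum_Bs_Bz_B\Big\|>r\Big).$$
Applying it with $\alpha_B=a_B/5$, we find that $X_t=\sum_B\pi_t(B)(x_B-x_B')$ satisfies $P(\max_t|X_t|>20\varepsilon)\le9\delta$.

By Markov's inequality, there is an outcome of $\mathcal F$ for which $\sum_{B\subset A}N_B\le3M$ and
$$P\big(\max_t|X_t|>20\varepsilon\mid\mathcal F\big)\le27\delta.$$
Fix this outcome and set $\int_B\mu=(\kappa+N_B)/2$. Then $\int_A\mu$ obeys the stated bound, and $X$ is centered Gaussian with covariance $\int\bar\pi_s\bar\pi_t/\mu$. Because $27\delta\le0.27$, the normal tail gives $\mathrm{Var}(X_t)\le C\varepsilon^2/L$. For the same reason, the median of $\max_t|X_t|$ is at most $20\varepsilon$. Gaussian concentration bounds the distance from this median to the mean by $C\max_t\|X_t\|_2$. This proves (1). □

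Combining the upper and lower bounds gives the main result.

**Theorem 3** There are absolute constants $C$ and $c_0$ such that the following hold for every atomless prior, every sequence of posterior densities, every horizon $T$, and every $\delta\le0.01$.

(i) If a partition into $n$ cells has cell averages with $\max_{t\le T}\|\bar\pi_t-\pi_t\|_1\le c_0\varepsilon$, then
$$K_T\le C\big(\mathrm{OPT}_T(\varepsilon,\delta)+n\log(n/\delta)\big).$$

(ii) With no further assumption, for every $\varepsilon\in(0,1)$,
$$K_T\le\frac{C}{\varepsilon^2}\liminf_{\varepsilon'\to0}\varepsilon'^2\,\mathrm{OPT}_T(\varepsilon',\delta).$$
In particular, $\limsup_{\varepsilon\to0}K_T/\mathrm{OPT}_T(\varepsilon,\delta)\le C$.

*Proof.* Take a partition as in (i). One always exists, since finitely many integrable functions can be approximated by simple functions on a common partition. For any $\varepsilon'\in(0,1)$, apply Lemma 5 with $A=\Theta$ to a method that is $(\varepsilon',\delta)$-accurate and has cost at most $\mathrm{OPT}_T(\varepsilon',\delta)+1$.

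Multiplying the resulting design by $(C_1\varepsilon'/(c_0\varepsilon))^2$ makes the pair $(\mu,\bar\pi)$ admissible with tolerance $c_0\varepsilon$. Theorem 1 now gives
$$K_T\le C(\varepsilon'/\varepsilon)^2\big(\mathrm{OPT}_T(\varepsilon',\delta)+n\log(n/\delta)\big).$$
Taking $\varepsilon'=\varepsilon$ proves (i). Letting $\varepsilon'\to0$ with the partition fixed proves the inequality in (ii). The lower limit is positive because $K_T>0$. It is finite because $\mathrm{OPT}_T\le K_T=O(\varepsilon^{-2})$ for fixed $T$ and $\delta$. The bound on the ratio follows. □

**Remark 1**: The constant in Theorem 3 does not depend on the stream, the horizon, or the dimension. The accuracy at which the additive term becomes negligible does depend on them. We do not claim a purely multiplicative bound for every fixed $\varepsilon$.

**Remark 2**: Suppose that $\Pi$ has a Lebesgue density on $\mathbb R^d$ and the cells are finite unions of boxes. In Lemma 5, take the subcells to be boxes. Multiply the value on each subcell by a bounded continuous function that is positive inside it and zero on its boundary. This preserves $G_t(0)$ and reveals no more to the method. Theorem 3 then also holds against methods that need only be accurate for bounded continuous $H$, the regularity assumed by Zhou and Liu (2018). It does not cover methods that rely on quantitative smoothness or on access to the simulator's internal inputs.

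## 3 EXAMPLES

We work out two examples analytically, with $\delta$ fixed.

**Example 1** Consider the input model of the M/M/1 example in Zhou and Liu (2018). There are 50 initial exponential interarrival times, and one more arrives at each stage. After $k=50+t$ observations, the rate has a gamma posterior with shape $k$. We show that, for $\varepsilon$ below an absolute constant and all sufficiently large $T$, with probability at least $0.8$ over the data,
$$c\,\varepsilon^{-2}\log T\log\log T\le\mathrm{OPT}_T(\varepsilon,\delta)\le K_T\le C\,\varepsilon^{-2}\log T\log\log T.$$
As before, the lower bound is worst-case over simulators with this input model.

Let $u$ be the logarithm of the ratio of the rate to its true value. Under the posterior, $u=\log(U_k/k)+u_k$ with $u_k=\log(k/S_k)$. Here $U_k$ is gamma with shape $k$ and unit scale, and $S_k$ is the sum of the data, scaled to be unit exponentials.

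*a. Upper bound.* For $2^j\le k<2^{j+1}$, let $g_k$ be the posterior density of $z=2^{j/2}u$. Put $R_j=1+\max_k2^ju_k^2$, with the maximum over this block. The density $g_k$ is unimodal, with mode $2^{j/2}u_k$, height at most $\sqrt2$, and mean absolute deviation from the mode at most $C$. Integration by parts gives
$$\int|g_k'(z)|(1+z^2)\,dz\le CR_j.$$

Give block $j$ the design $a_j(1+z^2)^{-1}dz$. The associated Gaussian variables are $-a_j^{-1/2}\int g_k'(z)\mathcal B(z)\,dz$, where $\mathcal B$ is a two-sided Brownian motion with variance function $|z|+|z|^3/3$. The Gaussian supremum $\sup_z|\mathcal B(z)|/(1+z^2)$ is finite, so its $L^r$ norm is at most $C\sqrt r$.

With $J=\lceil\log_2(T+50)\rceil$, take $r=\log(J/\delta)$ and $a_j=CR_j^2r/\varepsilon^2$, and add the designs. Enlarging a design only decreases the covariance matrix. Taking the maximum over the blocks costs a factor $J^{1/r}\le e$ in $L^r$. Thus (1) holds with $\gamma=c_0\varepsilon$, and
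$$K_T\le C\varepsilon^{-2}\log(J/\delta)\sum_{j\le J}R_j^2.$$

To bound $R_j$, note that $(\log x)^2\le x+1/x-2$, that the right side is convex, and that $S_k/k$ is a reverse martingale. Doob's inequality and the gamma moments give $ER_j^2\le C$. By Markov's inequality, the upper bound holds with probability at least $0.9$.

*b. Lower bound.* For a large integer $D$, put $k_i=D^i$ and $B_i=\{D^{-1/4}\le\sqrt{k_i}\,|u|<D^{1/4}\}$. These sets are disjoint. When both the data and the posterior draw are random, $\sqrt k\,u$ converges in law to $N(0,2)$. We can therefore fix $D$ so that each $B_i$ has expected posterior mass at least $0.99$ after $k_i$ observations. By Markov's inequality, with probability at least $0.9$ there are $n\ge c\log T$ indices for which this mass is at least $3/4$.

Apply Lemma 5 to these cells and their complement. At least half of the $n$ cells have design mass at most $2|\mu|/n$. The corresponding variables $X_t$ are separated in $L^2$ by at least $c\sqrt{n/|\mu|}$. Sudakov's inequality and (1) give $|\mu|\ge c\,n\log n/\varepsilon^2$. For small $\varepsilon$ and large $T$, this dominates the additive term in Lemma 5, and the lower bound follows.

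**Example 2** This example shows that no restarting rule can achieve Theorem 3 if new points are always drawn from posteriors, as they are in ISRR.

Let $T\ge2$ and $r=((T+1)\log(T+1))^{-1/2}$. The prior is uniform on $[0,1]$ with probability $r$, and uniform on $[2,3]$ otherwise. Observation $t$ is the $t$th binary digit of $\theta$ if $\theta\in[0,1]$, and a fair coin toss otherwise. All streams are equivalent to the stream of zeros, for which the posterior is
$$(1-r)\,\mathrm{Unif}[2,3]+r\,\mathrm{Unif}[0,2^{-t}].$$

Consider the design
$$CL\varepsilon^{-2}\Big(\mathrm{Unif}[2,3]+r^2\log(T+1)\sum_{t\le T}\mathrm{Unif}[0,2^{-t}]\Big).$$
Each $X_t$ is a common normal variable plus one with variance at most $c\varepsilon^2/(L\log(T+1))$. So the design is admissible for large $C$, and $K_T\le CL/\varepsilon^2$.

Now apply Lemma 5 with $A=[0,1]$, cut at the points $2^{-t}$. The cell $(2^{-t-1},2^{-t}]$ has mass $r/2$ at stage $t$, so (1) forces it to have design mass at least $cLr^2/\varepsilon^2$. As $\varepsilon\to0$, an accurate method therefore needs at least $cLTr^2/\varepsilon^2$ evaluations in $A$ on average, for some $H$. A fresh draw from any posterior lands in $A$ with probability $r$. By Wald's identity, a method that evaluates only such draws has cost at least $cLTr/\varepsilon^2$. This exceeds the cost of EASR by a factor of at least $c\sqrt{T/\log T}$.

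## 4 CONCLUSIONS

For posteriors with densities relative to an atomless prior, an online method can keep all its reports accurate simultaneously over an unbounded horizon. In the black-box model, its number of evaluations on each stream is within an absolute constant of the clairvoyant optimum as the tolerance tends to zero. At a fixed tolerance, the same holds up to an explicit additive term.

Our constants are large, and the design step relies on an existence theorem, so an efficient implementation remains to be found. Other open problems are to remove the additive term in Theorem 3(i) and to allocate inner replications optimally.

## REFERENCES

Acciaio, B., M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. 2013. "A Trajectorial Interpretation of Doob's Martingale Inequalities". *Annals of Applied Probability* 23(4):1494–1505.

Azar, Y., I. R. Cohen, and D. Panigrahi. 2014. "Online Covering with Convex Objectives and Applications". arXiv:1412.3507.

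Bartl, D., and S. Mendelson. 2025. "Uniform Mean Estimation via Generic Chaining". Preprint.

Beh, J., and J. Morio. 2026. "Optimal Importance Sampling Densities for Estimating Several Expectations at Once". arXiv:2611.20831.

Borsos, Z., A. Krause, and K. Y. Levy. 2018. "Online Variance Reduction for Stochastic Optimization". arXiv:1802.04715.

Chick, S. E. 2001. "Input Distribution Selection for Simulation Experiments: Accounting for Input Uncertainty". *Operations Research* 49(5):744–758.

Demange-Chryst, J., F. Bachoc, and J. Morio. 2022. "Efficient Estimation of Multiple Expectations with the Same Sample by Adaptive Importance Sampling and Control Variates". arXiv:2212.00568.

Feng, M. B., and E. Song. 2020. "Optimal Nested Simulation Experiment Design via Likelihood Ratio Method". arXiv:2008.13087.

Feng, M., and J. Staum. 2017. "Green Simulation: Reusing the Output of Repeated Experiments". *ACM Transactions on Modeling and Computer Simulation* 27(4), Article 23.

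Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces*. Berlin: Springer.

Liu, T., and E. Zhou. 2019. "Online Quantification of Input Model Uncertainty by Two-Layer Importance Sampling". arXiv:1912.11172.

Nikolov, A., H. Tang, and J. Ullman. 2026. "Online Matrix Factorization, Online Private Query Release, and Online Discrepancy Minimization". arXiv:2605.08358.

Ossiander, M. 1987. "A Central Limit Theorem under Metric Entropy with $L_2$ Bracketing". *Annals of Probability* 15(3):897–919.

Talagrand, M. 2021. *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*. 2nd ed. Cham: Springer.

Xie, W., B. L. Nelson, and R. R. Barton. 2014. "A Bayesian Framework for Quantifying Uncertainty in Stochastic Simulation". *Operations Research* 62(6):1439–1452.

Zhou, E., and T. Liu. 2018. "Online Quantification of Input Uncertainty for Parametric Models". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.
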